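\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{The Smallest Size Distortion of Fixed-Smoothing Tests for a Gaussian Mean with Quadratic Long Run Variance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lugsail kernels give up positive semidefiniteness, and in return their bias can be geometrically small in the bandwidth. We ask how small the size distortion of a test can be made in this way. The setting is a two-sided test, at a level below $0.3$, for the mean of a scalar stationary Gaussian series of length $T$ with geometrically decaying autocovariances and a spectrum bounded away from zero. The sample mean is studentized by any nonrandom quadratic form in the residuals with at least $\nu$ equivalent degrees of freedom, and the critical value is exact for white noise. For $T^{2/3}\ll\nu\ll T/\log T$, the smallest worst-case over-rejection is asymptotic to an explicit constant times $\nu^3/T^4$. A smoothing spline kernel with a flattened top attains it. For $T^{1/2}\le\nu=O(T^{2/3})$ it is $T^{-2}\exp\{-\Theta(T\nu^{-3/2})\}$. For $m$-dependent series with $m=o(T^{1/4})$ and spectra bounded above and below, the white noise critical value can be exactly valid with $\nu$ of order $(T/m)^{2/3}$, and with no larger order.
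\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Tests for the mean of a dependent sequence are used throughout time series analysis, econometrics, and simulation. They require an estimate of the long run variance (LRV) $\Omega=\sum_h\Gamma(h)$, where $\Gamma$ is the autocovariance function. The usual choice is a spectral variance (SV) estimator
\begin{equation}\label{eq:sv}
\hat\Omega=\sum_{|h|<T}\kappa_h\hat\Gamma(h),
\end{equation}
with weights $\kappa_h=\kappa(h/M)$ given by a kernel $\kappa$ and a bandwidth $M=bT$. The critical value is taken from the fixed-smoothing theory of \citet{KV}. The test then loses power of order $1/\nu$, where $\nu\asymp1/b$ is the equivalent degrees of freedom of $\hat\Omega$.

For positive semidefinite (psd) kernels, the best size at a given power is known. \citet{LLS} show that the leading size distortion is at least of order $\nu^2/T^2$, and that the quadratic spectral kernel gives the best constant; see also \citet{SY}. This distortion is caused by bias. Flat-top kernels \citep{PR} and lugsail kernels \citep{VF} need not be psd and can avoid it. \citet{KF} approximate the Type 1 error rate of a zero lugsail test by
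\begin{equation}\label{eq:kf}
\alpha+\text{const}\cdot\rho^{bT}
\end{equation}
for AR(1) errors with coefficient $\rho$. They recommend the smallest $b$ that brings \eqref{eq:kf} within a tolerance of order $1/T$ of $\alpha$. The expansion behind \eqref{eq:kf} has a remainder $o(b)$. It therefore leaves open how accurate these tests are once the bias is gone, and whether other weights would do better.

We answer both questions in the scalar Gaussian location model, with geometrically decaying autocovariances, a spectrum bounded away from zero, and $\alpha<0.3$. We optimize over all nonrandom quadratic forms in the residuals. This class contains the SV, lugsail, batch means, and series estimators. Each is paired with the critical value that is exact for white noise. There are three main results.

First, a polynomial barrier remains when the psd requirement is dropped. For $T^{2/3}\ll\nu\ll T/\log T$, the smallest worst-case over-rejection is an explicit constant times $\nu^3/T^4$. The barrier arises because the \emph{variance} of $\hat\Omega$ depends on the curvature of the spectrum. The part of this dependence that is quadratic in $\Gamma$ cannot be offset by bias, which is linear in $\Gamma$. The bound is attained by the spline kernel of \citet{Sil}, used as a lag window, with $O(\log T)$ weights adjusted.

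Second, the barrier ends at $\nu\asymp T^{2/3}$. From there down to $\nu=T^{1/2}$ the optimum is $T^{-2}\exp\{-\Theta(T\nu^{-3/2})\}$. In this range the best exponent is thus of order $b^{3/2}T$, in place of the $bT$ in \eqref{eq:kf}. The construction puts extra weight on a few observations at the start of the sample. For $m$-dependent errors with $m=o(T^{1/4})$ and spectra bounded above and below, it gives a test that never over-rejects when $T$ is large. Its power loss at white noise is of order $(m/T)^{2/3}$, which is optimal within the class.

Third, we find the leading terms in the size distortion of the Bartlett zero lugsail test for diverging $M\le T^{3/4}$. Its best worst-case order is $T^{-3/2}$, reached at $M\asymp T^{1/2}$.

Other work on the accuracy of these tests concerns larger error terms. For fixed $b$, \citet{Jan} obtains an error $O(\log T/T)$ and \citet{SPJ} obtain $O(1/T)$. \citet{ZS} identify the $1/T$ term and remove it with a bootstrap. \citet{VR} and \citet{Sun} give expansions for small $b$. Without Gaussianity, \citet{JW} prove the Berry--Esseen rate $T^{-1/2}$ for a difference of two Bartlett estimators, and they give lower bounds under polynomially decaying dependence. Exact size control can also be obtained by enlarging the critical value \citep{PP,MW,Dou}. For $m$-dependent Gaussian data, spaced batch means \citep{FGS} give an exact $t$-test. They discard observations, however, and the power loss is of order $1/\nu+\nu m/T\ge(m/T)^{1/2}$.

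Section~\ref{sec:model} sets out the model and Section~\ref{sec:est} the estimators. Section~\ref{sec:limit} expands the rejection rate and states the optimal rates. Section~\ref{sec:band} treats particular kernels and bandwidths, and Section~\ref{sec:disc} compares them. All proofs are in the Appendix.

\section{Model, Assumptions, and Test}\label{sec:model}

We observe $y_t=\theta+u_t$ for $t=1,\dots,T$, where $u_t$ is a scalar stationary Gaussian process with mean zero. Write
\[
f(\omega)=\sum_h\Gamma(h)e^{-ih\omega},\qquad \Omega=f(0)>0,\qquad w_q=\Omega^{-1}\sum_h|h|^q\Gamma(h).
\]
Fix $\rho\in(0,1)$ and $K\ge2(1+\rho)^2/(1-\rho)^2$. Let $\bar w=2\rho/(1-\rho)^2$, the value of $w_2$ for an AR(1) process with coefficient $\rho$. Each result on size uses one of the following two assumptions.

\begin{assumption}[Class $\mathscr P$]
$f\ge\Omega/K$, $|w_2|\le\bar w$, and $|\Gamma(h)|\le K\Omega\rho^{|h|}$ for all $h$.
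\end{assumption}

\begin{assumption}[Class $\mathscr M_m$]
$\Omega/K\le f\le K\Omega$, and $\Gamma(h)=0$ for $|h|>m$.
\end{assumption}

The class $\mathscr P$ contains every AR(1) process with coefficient in $[-\rho,\rho]$.

We test $H_0:\theta=0$ against $\theta\neq0$ at a fixed level $\alpha\in(0,0.3)$. Let $\iota=T^{-1/2}(1,\dots,1)'$ and $Z=\iota'y$. If $\Omega$ were known, one would reject when $Z^2>\chi\Omega$. Here $\chi>1$ is the $1-\alpha$ quantile of the $\chi^2_1$ distribution function $G$. Put
\[
\gamma=\chi G'(\chi),\qquad g(x)=1-G(\chi x),\qquad g_k=g^{(k)}(1).
\]
Since $g'(x)=-\gamma x^{-1/2}e^{-\chi(x-1)/2}$,
\[
g_1=-\gamma,\quad g_2=\gamma\frac{\chi+1}2,\quad g_3=-\gamma\frac{\chi^2+2\chi+3}4,\quad g_4=\gamma\frac{\chi^3+3\chi^2+9\chi+15}8 .
\]
In particular,
\begin{equation}\label{eq:hankel}
g_*:=4\Big(g_4-\frac{g_3^2}{g_2}\Big)=\gamma\,\frac{\chi^2+6\chi+3}{\chi+1}>0 .
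\end{equation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the psd order. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line. Limits are taken as $T\to\infty$ along arbitrary sequences satisfying the stated conditions, so error terms are uniform.

\section{Estimators}\label{sec:est}

\subsection{Quadratic Estimators}

A \emph{quadratic estimator} is $\hat\Omega=y'Wy$, where $W$ is a nonrandom symmetric matrix with $W\iota=0$ and $\tr W>0$. Its equivalent degrees of freedom are
\[
\nu(W)=(\tr W)^2/\|W\|_F^2 .
\]
The SV estimator \eqref{eq:sv}, computed from centered data with divisor $T$, has the matrix
\[
W[\kappa]=JQJ,\qquad Q=(\kappa_{s-t}/T)_{1\le s,t\le T},\qquad J=I-\iota\iota'.
\]

The test rejects when $Z^2>c_W\hat\Omega$, where $c_W$ gives it level exactly $\alpha$ for white noise. This is the finite sample version of the fixed-smoothing critical value. It exists and is unique when $\nu(W)>2/\alpha$. Indeed, as the critical value increases, the level decreases strictly and continuously from $1$ to $P(\hat\Omega\le0)\le2/\nu(W)$. The test is unchanged by rescaling $W$ or $y$. We denote its Type 1 error rate by $e_I(W,\Gamma)$.

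The test rejects when $\hat\Omega<0$, whereas \citet{KF} replace a negative estimate by a psd one. For the estimators in Theorem~\ref{thm:spline} and Proposition~\ref{prop:lug} this event has probability $O(\exp(-cT^{1/8}))$ by \eqref{eq:hw}, so those two results hold under either convention.

\subsection{Degrees of Freedom and Power}

Fix $\delta_0>0$. Let $\Delta_P(W)$ be the power lost, relative to the test that knows $\Omega$, when the errors are white noise and $\theta=\delta_0(\Omega/T)^{1/2}$. The expansion below is known for kernel and series estimators \citep{Sun,LLS}. We need it for general $W$, to show that a constraint on $\nu(W)$ amounts to a constraint on power. Let $\phi$ be the standard normal density.

\begin{proposition}[Power]\label{prop:power}
For any sequence of quadratic estimators for which $c_W$ exists, $\Delta_P(W)\to0$ if and only if $\nu(W)\to\infty$. In that case
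\[
\nu(W)\Delta_P(W)\to\tfrac14\delta_0\chi\{\phi(\sqrt\chi-\delta_0)-\phi(\sqrt\chi+\delta_0)\}.
\]
\end{proposition}

\section{Limiting Behavior}\label{sec:limit}

\subsection{An Expansion Around White Noise}

Rescale $y$ so that $Z$ has variance one. Under $H_0$ we then have $y\sim N(0,I+D)$ with $\iota'D\iota=0$. Let $R(D)$ be the rejection rate, so that $R(0)=\alpha$. Its linear part is
\begin{equation}\label{eq:L}
\cL(D)=\frac{d}{ds}R(sD)\Big|_{s=0}=\frac12E\big[1\{Z^2>c_W\hat\Omega\}(y'Dy-\tr D)\big],
\end{equation}
where the expectation is under $N(0,I)$. This functional is the analogue of the leading error term of \citet{ZS}. We need the next term.

\begin{lemma}[Expansion]\label{lem:exp}
Let $\tr W\to1$ and $\|W\|_F=O(T^{-1/8})$. Let $\iota'D\iota=0$ and $-\bar D\preceq D\preceq\bar D$. Define
\begin{align*}
x_1&=\tr(WD),& x_2&=\tr(W^2D),& x_3&=\iota'DWD\iota,\\
\eta&=\|\bar D^{1/2}W\bar D^{1/2}\|_F,& \zeta&=\tr(W^2\bar D),& \bar\delta&=\iota'\bar D\iota,
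\end{align*}
and put $\cH(X)=\frac12\{\tr(XD)\}^2+\tr(XDXD)$ and $\tilde W=W+(2g_3/g_2)W^2$.
\begin{enumerate}
\item[(a)] $\cL(D)=(g_1+o(1))x_1+2g_2x_2+o(\zeta)+O(T^{-10}\|D\|)$.
\item[(b)] If the eigenvalues of $I+D$ stay in a compact subset of $(0,\infty)$ and $x_1,\eta,\zeta,\bar\delta\to0$, then
\begin{align*}
R(D)-\alpha={}&\cL(D)+g_2\cH(\tilde W)+g_*\cH(W^2)-\gamma(\chi-1)x_3\\
&+o(x_1^2+\eta^2+\zeta^2+|x_3|)+O(\bar\delta\zeta+T^{-10}\|D\|^2).
\end{align*}
\end{enumerate}
\end{lemma}

Every remainder in (b) is quadratic in $(D,\bar D)$. This lets us determine the sign of $R(D)-\alpha$ however close the process is to white noise. The $\cH$ terms produce our lower bounds. The term in $x_3$ reflects the dependence between the numerator and the denominator, and it can be used to offset them.

\subsection{Optimal Rejection Rates}

Define the smallest worst-case over-rejection with at least $\nu$ degrees of freedom by
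\[
\cS_T(\nu)=\inf_{W:\,\nu(W)\ge\nu}\ \sup_{\Gamma\in\mathscr P}\ \{e_I(W,\Gamma)-\alpha\}.
\]

\begin{theorem}[Size--Power Frontier]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $\nu/T^{2/3}\to\infty$ and $\nu\log T/T\to0$, then
\[
\cS_T(\nu)\sim\frac{27}{32}\,\gamma(\chi+1)\,\bar w^2\,\frac{\nu^3}{T^4}.
\]
\item[(b)] Fix $A>0$. For all large $T$ and all $T^{1/2}\le\nu\le AT^{2/3}$,
\[
cT^{-2}\exp(-CT\nu^{-3/2})\le\cS_T(\nu)\le CT^{-2}\exp(-cT\nu^{-3/2}).
\]
\end{enumerate}
\end{theorem}

The lower bound in (a) uses only two fixed processes. One is the AR(1) process with coefficient $\rho$, with spectrum $f$. The other has spectrum $2f(0)-f$. A larger critical value would remove the over-rejection, but it would not change the order of the absolute error.

\begin{corollary}\label{cor:two}
Let $\nu$ be as in Theorem~\ref{thm:main}(a). Over all $W$ with $\nu(W)\ge\nu$ and all nonrandom positive critical values, the infimum of $\sup_{\mathscr P}|P(\text{reject }H_0)-\alpha|$ under $H_0$ is asymptotic to $\cS_T(\nu)/2$.
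\end{corollary}

For dependence of finite range, the over-rejection can be removed entirely while keeping the white noise critical value.

\begin{theorem}[Exact Validity]\label{thm:exact}
There are constants $c,C>0$ such that the following hold for $1\le m=o(T^{1/4})$ and all large $T$.
\begin{enumerate}
\item[(a)] Some $W$ with $\nu(W)\ge c(T/m)^{2/3}$ has $e_I(W,\Gamma)\le\alpha$ for every $\Gamma\in\mathscr M_m$.
\item[(b)] Every $W$ with $\nu(W)\ge C(T/m)^{2/3}$ has $e_I(W,\Gamma)>\alpha$ for some $\Gamma\in\mathscr M_m$.
\end{enumerate}
\end{theorem}

The estimator in (a) is a sine series estimator with two small additions. One adjusts the first few lag weights so that $\cL$ vanishes. The other is a psd form in the first $8m$ observations, which makes $x_3$ positive. The second addition gains a term of order $(mT)^{-2}$ against the variance term of order $\nu^3/T^4$. The two balance at $\nu\asymp(T/m)^{2/3}$.

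\section{Kernels and Bandwidth Rules}\label{sec:band}

\subsection{An Optimal Kernel}

The bound in Theorem~\ref{thm:main}(a) is attained by an SV estimator. Let
\[
\kappa_S(x)=e^{-|x|}(\cos x+\sin|x|),\qquad\text{so that}\qquad \int\kappa_S^2=\frac32,\qquad\int(\kappa_S'')^2=2 .
\]
Up to scale, this is the equivalent kernel of the cubic smoothing spline \citep{Sil}. It minimizes $(\int\kappa^2)^3\int(\kappa'')^2$ subject to $\kappa(0)=1$, a classical extremal problem \citep{Tai}.

\begin{theorem}[Flattened Spline Kernel]\label{thm:spline}
Let $M/\log T\to\infty$ and $M=O(T^{1/3})$. There are nonrandom weights $\kappa_h=\kappa_S(h/M)+O(M^{-2}\log^2T)$, equal to $\kappa_S(h/M)$ for $|h|\ge C\log T$, such that $W=W[\kappa]$ has $\nu(W)\sim2T/(3M)$ and, uniformly over $\mathscr P$,
\[
e_I(W,\Gamma)-\alpha=
\begin{cases}
\dfrac{\gamma(\chi+1)}4\cdot\dfrac{w_2^2+o(1)}{M^3T}&\text{if }M=o(T^{1/3}),\\[2ex]
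O(T^{-2})&\text{if }M\asymp T^{1/3}.
\end{cases}
\]
\end{theorem}

Theorem~\ref{thm:spline} solves the problem posed by \citet{KF}, that of keeping $e_I\le\alpha+\tau$ with the smallest bandwidth, for tolerances $T^{-2}\ll\tau\ll T^{-1}\log^{-3}T$. Up to a factor $1+o(1)$, the rule is
\[
bT=\Big\{\frac{\gamma(\chi+1)\bar w^2}{4T\tau}\Big\}^{1/3}.
\]
By Theorem~\ref{thm:main} and Proposition~\ref{prop:power}, no quadratic estimator meets this tolerance over $\mathscr P$, with critical value $c_W$, at an asymptotically smaller power loss.

\subsection{The Zero Lugsail Kernel}

The Bartlett zero lugsail kernel is $\kappa(x)=\min\{1,2(1-|x|)_+\}$. The part of its bias that comes from downweighted lags is measured by
\[
\beta_M=\Omega^{-1}\sum_{|h|<T}(1-|h|/T)\{1-\kappa(h/M)\}\Gamma(h).
\]

\begin{proposition}[Zero Lugsail]\label{prop:lug}
Let $M\to\infty$ with $M\le T^{3/4}$. For this kernel, uniformly over $\mathscr P$,
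\[
e_I-\alpha=\gamma\Big\{(1+o(1))\beta_M-\frac{2(\chi+1)w_2}{MT}+\frac{(4\chi+13)w_1M}{6T^2}\Big\}+o\Big(\frac1{MT}+\frac M{T^2}\Big).
\]
\end{proposition}

The class $\mathscr P$ contains MA(2) processes with $w_1>0>w_2$, and these have $\beta_M=0$. The worst-case over-rejection is therefore at least of order $1/(MT)+M/T^2$. It has exactly this order when $M/\log T\to\infty$. Its smallest order is $T^{-3/2}$, at $M\asymp T^{1/2}$, and longer bandwidths make it worse.

For AR(1) errors with coefficient $\rho$ we have $\beta_M\asymp\rho^{M/2}/M$, because the kernel is flat only up to lag $M/2$. The rule of \citet{KF}, evaluated at the true $\rho$, gives $M=\log T/\log(1/\rho)+O(1)$. The over-rejection is then of order $T^{-1/2}/\log T$, which exceeds the intended tolerance. Doubling that bandwidth brings it within the tolerance.

\section{Examples and Discussion}\label{sec:disc}

\subsection{Comparing Procedures}

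Table~\ref{tab} compares the procedures at equal degrees of freedom. Its last column uses the order $\nu\asymp T^{2/3}$ recommended by \citet{LLSW}. This is also the order at which the two regimes of Theorem~\ref{thm:main} meet.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Estimator&$T^{2/3}\ll\nu\ll T/\log T$&$\nu\asymp T^{2/3}$\\
\hline
Bartlett&$\nu/T$&$T^{-1/3}$\\
Quadratic spectral&$\nu^2/T^2$&$T^{-2/3}$\\
Bartlett zero lugsail&$\nu/T^2$&$T^{-4/3}$\\
Flattened spline, and the lower bound&$\nu^3/T^4$&$T^{-2}$\\
\hline
\end{tabular}
\caption{Order of the size distortion. The first two rows are the leading terms in \citet{LLS}. The last two are worst cases over $\mathscr P$.}\label{tab}
\end{table}

At $\alpha=0.05$, Theorem~\ref{thm:main}(a) gives $\cS_T\approx0.468\,\bar w^2\nu^3/T^4$. The limit in Proposition~\ref{prop:power} is largest at $\delta_0\approx2.38$, where it is about $0.835$. At that alternative the frontier is
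\[
\Delta_P\,(\cS_T/\bar w^2)^{1/3}\approx0.648\,T^{-4/3}.
\]
For comparison, the psd frontier of \citet{LLS} for a size distortion $\Delta_S$ is $\Delta_P(\Delta_S/w_2)^{1/2}\approx0.337\,T^{-1}$.

\subsection{Discussion}

Our lower bounds concern the sample mean, a nonrandom $W$, and a nonrandom critical value. They do not cover prewhitening, bootstrap critical values, or estimated bandwidths. Any procedure that beats the frontier must leave our class in some such way. The upper bounds use Gaussianity and do not treat vector means or stochastic regressors. The adjusted weights are obtained from a fixed point theorem, and we do not quantify how large $T$ must be. The range $\nu<T^{1/2}$ and the exact constant in the exponent of Theorem~\ref{thm:main}(b) remain open.

\appendix

\section{Proofs of Proposition~\ref{prop:power} and Lemma~\ref{lem:exp}}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
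Take $\Omega=1$ and put $X=c_W\hat\Omega/\chi$. Then $X$ is independent of $Z$, its law does not depend on $\theta$, and $Eg(X)=g(1)$. Let $\tilde g(x)=P(Z^2>\chi x)$ under the alternative. For $x>0$ the ratio
\[
l(x)=\tilde g'(x)/g'(x)=e^{-\delta_0^2/2}\cosh(\delta_0\sqrt{\chi x})
\]
is strictly increasing. We have $\Delta_P=E\Psi(X)$, where
\[
\Psi(x)=\tilde g(1)-\tilde g(x)-l(1)\{g(1)-g(x)\},\qquad\Psi'(x)=-g'(x)\{l(x)-l(1)\}.
\]
The function $\Psi$ is bounded, vanishes at $1$, and is bounded below by a positive constant outside each neighborhood of $1$. So $\Delta_P\to0$ if and only if $X\to1$ in probability.

Since $X$ is a Gaussian polynomial of degree two, $E(X-1)^4\le C\{E(X-1)^2\}^2$. By the Paley--Zygmund inequality, convergence in probability implies convergence in $L^2$. It therefore implies $\nu(W)=2(EX)^2/\operatorname{Var}X\to\infty$. Conversely, $\nu(W)\to\infty$ gives $X/EX\to1$ in probability, and $Eg(X)=g(1)$ forces $EX\to1$.

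In that case a Taylor expansion of $Eg(X)=g(1)$ gives $EX-1=O(E(X-1)^2)$. Hence $E(X-1)^2\sim2/\nu(W)$ and $E\Psi(X)\sim\Psi''(1)/\nu(W)$. Finally, $\Psi''(1)=\gamma l'(1)$ is the stated limit.
\end{proof}

We use the Hanson--Wright inequality \citep{RV} in the following form. For a standard normal vector $\xi$, a symmetric matrix $X$, and $t>0$,
\begin{equation}\label{eq:hw}
P(|\xi'X\xi-\tr X|>t)\le2\exp\{-c\min(t^2/\|X\|_F^2,\ t/\|X\|)\}.
\end{equation}
In the setting of Lemma~\ref{lem:exp} we can write $D=\bar D^{1/2}S\bar D^{1/2}$ with $\|S\|\le1$. For a complex function $r$, the spectral decomposition of $W$ shows that
\begin{equation}\label{eq:nuc}
\bar D^{1/2}W^2r(W)\bar D^{1/2}\ \text{ has nuclear norm at most }\ \zeta\|r(W)\|.
\end{equation}
In particular,
\begin{equation}\label{eq:easy}
\begin{gathered}
|x_2|\le\zeta,\qquad|x_3|\le\bar\delta\eta,\qquad|\tr(WDWD)|\le\eta^2,\\
|\tr(WDW^2D)|\le\eta\zeta,\qquad|\tr(W^2DW^2D)|\le\zeta^2 .
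\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Like \citet{VR}, we work with the joint characteristic function of $(Z,\hat\Omega)$. Let $E_s$ denote expectation under $N(0,I+sD)$. We use $s=0$ for (a) and $s\in[0,1]$ for (b). Under $E_0$ we have $\hat\Omega\to1$ in probability, so $c_W\to\chi$.

\emph{Step 1: truncation.} Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[3/4,5/4]$ and supported in $(1/2,3/2)$. Put $\psi(z,x)=\vartheta(x)1\{z^2\le c_Wx\}$. Then
\[
1-R(sD)=E_s\psi(Z,\hat\Omega)+r(s),
\]
where $r(s)$ is the expectation of a function that is bounded by $1$ and vanishes when $|\hat\Omega-1|\le1/4$. Since $E_s\hat\Omega=\tr W+sx_1\to1$, the complementary event has probability at most $2\exp(-cT^{1/8})$ by \eqref{eq:hw}. For $j=1,2$, the $j$th derivative in $s$ of the density, divided by the density, has $L^2$ norm $O(T^j\|D\|^j)$. By Cauchy--Schwarz,
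\[
r'(0)=O(T^{-10}\|D\|),\qquad r(1)-r(0)-r'(0)=O(T^{-10}\|D\|^2).
\]

\emph{Step 2: Fourier inversion.} The Fourier transform of $\psi$ is
\[
\hat\psi(u,t)=\frac1{(2\pi)^2}\int\vartheta(x)\frac{2\sin(u\sqrt{c_Wx})}{u}e^{-itx}\,dx .
\]
Integration by parts gives $|\hat\psi|\le C_k(1+|u|)^k(1+|t|)^{-k}$ for every $k$. Given the residuals $Jy$, the variable $Z$ is normal with variance $1/\{\iota'(I+sD)^{-1}\iota\}\ge c$. Thus $(Z,\hat\Omega)$ contains an independent normal summand of fixed variance in its first coordinate. Its characteristic function $\varphi_s(u,t)$ is therefore bounded by $e^{-cu^2}$, and
\[
E_s\psi(Z,\hat\Omega)=\iint\hat\psi\,\varphi_s\,du\,dt .
\]
The function $|\hat\psi|e^{-cu^2}$ decays faster than any power of $|(u,t)|$, uniformly in $T$. For fixed $T$ and small $s$, the same normal summand bounds $\partial_s\varphi_s$ by a multiple of $e^{-cu^2}$. We may therefore differentiate under the integral at $s=0$.

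Under $E_0$, $Z$ and $\hat\Omega$ are independent. For $j=0,2$, it follows that $\iint\hat\psi\varphi_0(iu)^j(it)^k$ equals $E_0[(\vartheta F_j)^{(k)}(\hat\Omega)]$, where
\[
F_0(x)=G(c_Wx),\qquad F_2(x)=E_0[(Z^2-1)1\{Z^2\le c_Wx\}]=-2\sqrt{c_Wx}\,\phi(\sqrt{c_Wx}).
\]
By bounded convergence, for $k\ge1$,
\begin{equation}\label{eq:mom}
-\iint\hat\psi\varphi_0\,(it)^k\to g_k,\qquad-\iint\hat\psi\varphi_0\,(iu)^2(it)\to-\gamma(\chi-1).
\end{equation}

\emph{Step 3: the characteristic function.} With $\Sigma=I+D$,
\[
\varphi_1=\det(I-2it\Sigma W)^{-1/2}\exp\{-\tfrac12u^2\iota'(\Sigma^{-1}-2itW)^{-1}\iota\}.
\]
Let $B=2itW(I-2itW)^{-1}$. Then
\[
I-2it\Sigma W=(I-DB)(I-2itW),\qquad(\Sigma^{-1}-2itW)^{-1}=\Sigma+\Sigma B(I-DB)^{-1}\Sigma .
\]
Since $B\iota=0$ and $\iota'D\iota=0$, we obtain $\varphi_1=\varphi_0e^{\ell}$ with
\begin{equation}\label{eq:ell}
\ell=-\tfrac12\log\det(I-DB)-\tfrac12u^2\iota'DB(I-DB)^{-1}D\iota .
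\end{equation}
Replacing $D$ by $sD$ shows that $\partial_s\varphi_s=\frac12\varphi_0\tr(BD)$ at $s=0$. Put $X_t=itW+2(it)^2W^2$. Then
\begin{equation}\label{eq:B}
\tfrac12B=itW+2(it)^2W^2(I-2itW)^{-1}=X_t+4(it)^3W^3(I-2itW)^{-1},
\end{equation}
and $\|(I-2itW)^{-1}\|\le1$. By \eqref{eq:nuc},
\[
\tfrac12\tr(BD)=itx_1+2(it)^2x_2+O(|t|^3\|W\|\zeta).
\]
Integrating and using \eqref{eq:mom} proves (a).

\emph{Step 4: the quadratic term.} Let $\varepsilon^2=x_1^2+\eta^2+\zeta^2+|x_3|+\bar\delta\zeta$, which tends to zero. If $\varepsilon=0$ then $\ell=0$, so assume $\varepsilon>0$. By the decay noted in Step 2, restricting the integrals to $|u|,|t|\le\varepsilon^{-1/10}$ changes them by $O(\varepsilon^3)$.

Put $H=\bar D^{1/2}B\bar D^{1/2}$ and $a=S\bar D^{1/2}\iota$, so that $|a|^2\le\bar\delta$. On the restricted region, \eqref{eq:nuc} and \eqref{eq:B} give
\[
\|H\|_F+|\tr(BD)|\le C(1+t^2)\varepsilon=O(\varepsilon^{0.8}).
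\]
Equation \eqref{eq:ell} becomes
\begin{align*}
\ell&=-\tfrac12\log\det(I-SH)-\tfrac12u^2a'H(I-SH)^{-1}a\\
&=\tfrac12\tr(BD)+\tfrac14\tr(BDBD)+(iu)^2(it)x_3+O\big(\|H\|_F^3+u^2t^2\bar\delta\zeta+u^2\bar\delta\|H\|_F^2\big).
\end{align*}
In particular $\ell=O(\varepsilon^{0.8})$ and $\ell-\frac12\tr(BD)=O(\varepsilon^{1.4})$. Hence
\[
e^\ell=1+\ell+\tfrac18\{\tr(BD)\}^2+O(\varepsilon^{2.2}).
\]
By \eqref{eq:nuc} and \eqref{eq:B}, replacing $B/2$ by $X_t$ in the two quadratic terms costs $\|W\|\varepsilon^2$ times a polynomial in $|t|$. Therefore
\[
e^\ell-1-\tfrac12\tr(BD)=\cH(X_t)+(iu)^2(it)x_3,
\]
up to an error bounded by $\{o(\varepsilon^2)+O(\bar\delta\zeta)\}$ times a fixed polynomial in $(|u|,|t|)$.

Now integrate against $-\hat\psi\varphi_0$. Write $\cH(\cdot,\cdot)$ for the bilinear form of $\cH$. By \eqref{eq:mom} and \eqref{eq:easy}, the term $\cH(X_t)$ contributes
\[
g_2\cH(W)+4g_3\cH(W,W^2)+4g_4\cH(W^2)+o(\varepsilon^2)=g_2\cH(\tilde W)+g_*\cH(W^2)+o(\varepsilon^2).
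\]
The term in $x_3$ contributes $-\gamma(\chi-1)x_3+o(\varepsilon^2)$. This proves (b).
\end{proof}

\section{Proofs of the Lower Bounds}

Let $d$ be an even function with $d(0)=0$ and $0\le d\le d_0$, where $d_0<1$ is fixed. Let $D_+$ be the $T\times T$ Toeplitz matrix with symbol $d$, and put $\delta=\iota'D_+\iota$. Denote by $e_\pm$ the Type 1 error rates under the spectra $1\pm d$.

\begin{lemma}\label{lem:low}
Suppose $\nu(W)\ge\nu\ge T^{1/2}$, $\delta\to0$, and $\max e_\pm\le\alpha+o(1)$. Then
\[
\max e_\pm-\alpha\ge(g_2-o(1))N^2-C(\delta N+\delta^2+T^{-10}\|D_+\|^2)
\]
for a number $N\ge0$ that satisfies, for every $\Lambda>0$,
\begin{equation}\label{eq:N}
N^2\ge\frac{1-o(1)}{\tr\{(D_+^2+\Lambda I)^{-1}\}}-(1+o(1))\frac\Lambda\nu .
\end{equation}
\end{lemma}

\begin{proof}
Normalize $\tr W=1$. The two processes correspond to $D=s(D_+-\delta I)$ with $s=\pm1/(1\pm\delta)$. Take $\bar D=|s|(D_++\delta I)$, so that $\eta,\zeta,\bar\delta\to0$.

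We also have $x_1\to0$. Otherwise, along a subsequence and for one of the signs, $\hat\Omega$ would converge in probability to a constant below $1$. The rejection rate would then converge to a limit above $\alpha$. So Lemma~\ref{lem:exp}(b) applies to both signs. Since $\cL$ is linear, we can choose the sign so that $\cL(D)\ge0$.

Write $N(X)=\|D_+^{1/2}XD_+^{1/2}\|_F$, and put
\[
N=N(\tilde W),\qquad z=\tr(W^2D_+),\qquad\xi=\tr\{\tilde W(D_+-\delta I)\}.
\]
For $X=\tilde W$ and for $X=W^2$ we have $X^2\preceq2W^2$, and therefore
\[
s^{-2}\tr(XDXD)=N(X)^2-2\delta\tr(X^2D_+)+\delta^2\|X\|_F^2\ge N(X)^2-4\delta z .
\]
Next, $x_2/s=z-\delta\|W\|_F^2$ and $N(W^2)\le z$, so $N(W)\le N+Cz$. It follows that
\[
|x_1|\le C(|\xi|+z+\delta),\qquad\eta+\zeta\le C(N+z+\delta),\qquad|x_3|+\bar\delta\zeta\le C\delta(N+z+\delta).
\]
Lemma~\ref{lem:exp}(b) now gives
\[
R(D)-\alpha\ge(1-o(1))\big\{g_2(\tfrac12\xi^2+N^2)+\tfrac12g_*z^2\big\}-C\delta(N+z+\delta)-CT^{-10}\|D_+\|^2 .
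\]
By \eqref{eq:hankel}, $g_*z^2/4-C\delta z\ge-C'\delta^2$. This proves the first claim.

For \eqref{eq:N} we use the Cauchy--Schwarz argument of \citet{Har}. In an eigenbasis of $D_+$, with eigenvalues $d_j$,
\[
(\tr\tilde W)^2\le\sum_j\tilde W_{jj}^2(d_j^2+\Lambda)\sum_j\frac1{d_j^2+\Lambda}\le(N^2+\Lambda\|\tilde W\|_F^2)\tr\{(D_+^2+\Lambda I)^{-1}\}.
\]
Finally, $\tr\tilde W\to1$ and $\|\tilde W\|_F^2\le(1+o(1))/\nu$.
\end{proof}

In the next two proofs we may assume $\max e_\pm\le\alpha+o(1)$. The bounds are immediate along any subsequence on which the over-rejection stays above a positive constant.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Take
\[
d(\omega)=\frac{\bar w(1-\cos\omega)}{1+\bar w(1-\cos\omega)}.
\]
Then $1-d$ is the AR(1) spectrum with coefficient $\rho$ and $\Omega=1$. Both spectra $1\pm d$ belong to $\mathscr P$, and $\delta=O(1/T)$.

Let $L_T$ be the Laplacian of the path on $T$ vertices. Its eigenvalues are $2-2\cos(\pi j/T)$ for $0\le j<T$. The tridiagonal form of the AR(1) precision matrix gives
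\[
(I-D_+)^{-1}=I+\frac{\bar w}2L_T+\frac\rho{1-\rho}\operatorname{diag}(1,0,\dots,0,1)\succeq I+\frac{\bar w}2L_T .
\]
So the ordered eigenvalues of $D_+$ are at least $d(\pi j/T)$, $0\le j<T$.

Put $\lambda=3\nu/(\sqrt2T)$ and $\Lambda=(\bar w/2)^2\lambda^4$, and note that $\lambda\to0$ and $T\lambda\to\infty$. On $[0,\pi]$ the function $d$ is increasing and at least $c\omega^2$. It is asymptotic to $\bar w\omega^2/2$ at zero. Dominated convergence and $\int_0^\infty(1+x^4)^{-1}dx=\pi/(2\sqrt2)$ give
\[
\tr\{(D_+^2+\Lambda I)^{-1}\}\le\frac1\Lambda+\frac T\pi\int_0^\pi\frac{d\omega}{d(\omega)^2+\Lambda}\sim\frac{T}{2\sqrt2\,(\bar w/2)^2\lambda^3}.
\]
By \eqref{eq:N},
\[
N^2\ge\frac{\bar w^2}4\Big(27-\frac{81}4-o(1)\Big)\frac{\nu^3}{T^4}=\Big(\frac{27}{16}-o(1)\Big)\bar w^2\frac{\nu^3}{T^4}.
\]
Since $\nu/T^{2/3}\to\infty$, we have $TN\to\infty$ and hence $\delta=o(N)$. Lemma~\ref{lem:low} and $g_2=\gamma(\chi+1)/2$ complete the proof.
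\end{proof}

From here on, write $\mu=T\nu^{-3/2}$. If $\nu\ge T^{1/2}$, then $\mu\le T^{1/4}$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b) and of Theorem~\ref{thm:exact}(b)]
Let $\nu\ge T^{1/2}$. Let $m$ be an integer with $C_0\mu\le m=O(\mu)$, where $C_0$ is chosen below. For $0<a\le1/4$ take
\[
d(\omega)=\frac am\sum_{h=1}^m(1-\cos h\omega).
\]
Then $0\le d\le2a$ and $\delta\le am/T$. Both spectra $1\pm d$ belong to $\mathscr M_m$, and they belong to $\mathscr P$ when $a=\rho^m/(4m^2)$.

On $[-\pi,\pi]$ we have $d(\omega)\ge ca\min(1,m^2\omega^2)$. When $m|\omega|\le\pi$ this follows from $1-\cos h\omega\ge2h^2\omega^2/\pi^2$. Otherwise it follows from $\sum_{h=1}^m\cos h\omega\le\pi/(2|\omega|)<m/2$.

The matrix $D_+$ is a principal submatrix of the circulant of order $2T$ with eigenvalues $d(\pi j/T)$, $-T<j\le T$. Put $\lambda=\epsilon\nu/T$ and $\Lambda=a^2(m\lambda)^4$, with $\epsilon>0$ fixed. By eigenvalue interlacing,
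\[
\tr\{(D_+^2+\Lambda I)^{-1}\}\le\sum_j\frac1{d(\pi j/T)^2+\Lambda}\le\frac C{a^2}\Big(\frac1{m^4\lambda^4}+\frac T{m^4\lambda^3}+T\Big).
\]
The middle term dominates, because $T\lambda\to\infty$ and $m^4\lambda^3=O(\mu^2/T)\to0$. For a small absolute $\epsilon$, \eqref{eq:N} therefore gives
\[
N^2\ge ca^2\frac{m^4\nu^3}{T^4}=c\Big(\frac m\mu\Big)^2\Big(\frac{am}T\Big)^2
\]
with an absolute constant $c$. Thus $\delta\le CN/C_0$. For $C_0$ large enough, Lemma~\ref{lem:low} yields
\[
\max e_\pm-\alpha\ge g_2N^2/2\ge ca^2/T^2 .
\]
For Theorem~\ref{thm:main}(b), take $m=\lceil C_0\mu\rceil$ and $a=\rho^m/(4m^2)$. Here $m=O(\mu)$ because $\mu\ge A^{-3/2}$. For Theorem~\ref{thm:exact}(b), take $\nu=(C_0T/m)^{2/3}$ and $a=1/4$.
\end{proof}

\section{Lag Windows and Their Calibration}

Let $\nabla$ be the $(T+1)\times T$ matrix with $(\nabla x)_t=x_{t+1}-x_t$ for $0\le t\le T$, where $x_0=x_{T+1}=0$. Put $n=\nabla\iota=T^{-1/2}(1,0,\dots,0,-1)'$. Define the even sequence
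\[
p^0_h=-\Omega^{-1}\sum_{k>|h|}(k-|h|)\Gamma(k).
\]
Taking second differences shows that $f(\omega)/\Omega=1+|1-e^{i\omega}|^2\sum_hp^0_he^{-ih\omega}$. Hence $\operatorname{Var}(y)/\Omega=I+\nabla'P^0\nabla$, where $P^0=(p^0_{s-t})_{0\le s,t\le T}$. Let $p$ and $P$ be $p^0$ and $P^0$ divided by $1+n'P^0n$. Then
\begin{equation}\label{eq:D}
D=\nabla'P\nabla-(n'Pn)I,\qquad\text{and we take}\qquad\bar D=\nabla'|P|\nabla+|n'Pn|I,
\end{equation}
where $|P|=(P^2)^{1/2}$.

Write $|p|_1$ and $|p|_2$ for the sequence norms, so that $\|P\|\le|p|_1$. On $\mathscr P$ we have $|p^0_h|\le C\rho^{|h|}$. On $\mathscr M_m$ we have $p^0_h=0$ for $|h|\ge m$ and $|p^0|_1\le Km^3$. In both cases, if $m\le T^{1/4}$, then $|p^0|_1/T\to0$ and $1+n'P^0n\to1$. Note also that $\sum_hp^0_h=-w_2/2$.

For $h\ge0$, let $E_h$ and $P_h$ be the Toeplitz matrices of orders $T$ and $T+1$ with symbol $2\cos h\omega$. Put
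\[
C_h=E_h-(\iota'E_h\iota)I,\qquad D_h=\nabla'P_h\nabla-(n'P_hn)I=2C_h-C_{h+1}-C_{|h-1|}.
\]
Then
\begin{equation}\label{eq:Dh}
D=\tfrac12p_0D_0+\sum_{h\ge1}p_hD_h,\qquad\pm D_h\preceq2\nabla'\nabla+(4/T)I .
\end{equation}
Finally, write $\Delta^2\kappa_h=\kappa_{h+1}-2\kappa_h+\kappa_{h-1}$.

\begin{lemma}\label{lem:win}
Let $1\le M\le T^{3/4}$, and let $\kappa$ be an even sequence with $|\kappa_h|+M|\kappa_{h+1}-\kappa_h|\le Ce^{-|h|/M}$. Put $W=W[\kappa]$, $V_\kappa=(-\Delta^2\kappa_{s-t}/T)_{0\le s,t\le T}$, and $\kappa^\star_h=(1-|h|/T)_+(\kappa_h-\kappa_0)$. Then:
\begin{enumerate}
\item[(a)] $\tr W=\kappa_0+O(M/T)$ and $\|W\|_F^2=T^{-1}\sum_h\kappa_h^2+o(M/T)$;
\item[(b)] $\|\nabla(W-Q)\|_F=O(MT^{-3/2})$ and $\|\nabla W\|_F^2=O(1/(MT)+M/T^2)$;
\item[(c)] $\|\nabla W\nabla'-V_\kappa\|_F=O\{T^{-1}(|\kappa_0|+M^{-1/2}+M/T)\}$;
\item[(d)] $\tr(WC_h)=2\kappa_h^\star-2\iota'QC_h\iota$ and $\tr(WD_h)=-2\Delta^2\kappa^\star_h+O(M/T^2)$.
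\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $Q\iota$ are $O(MT^{-3/2})$, and their successive differences are $T^{-3/2}(\kappa_t-\kappa_{T-t})$. Hence $|Q\iota|=O(M/T)$ and $|\nabla Q\iota|=O(MT^{-3/2})$. Since
\[
W-Q=-\iota(Q\iota)'-(Q\iota)\iota'+(\iota'Q\iota)\iota\iota'
\]
and $|n|^2=2/T$, the Frobenius norms of $W-Q$, $\nabla(W-Q)$, and $\nabla(W-Q)\nabla'$ are $O(M/T)$, $O(MT^{-3/2})$, and $O(M/T^2)$. Part (a) follows.

The two end rows of $\nabla Q$ have squared norm $O(M/T^2)$. The other rows have squared norm $O(1/(MT^2))$. This gives (b).

The matrices $\nabla Q\nabla'$ and $V_\kappa$ agree off their first and last rows and columns. The four corners of $\nabla Q\nabla'$ are $\kappa_0/T$ and $-\kappa_{T-1}/T$. All other border entries of the two matrices are first or second differences of $\kappa/T$, with total norm $O(M^{-1/2}/T)$. This gives (c).

For (d), use $\tr(JQJX)=\tr(QX)-2\iota'QX\iota$ when $\iota'X\iota=0$. We have $\tr(QC_h)=2\kappa^\star_h$ and $|\iota'QD_h\iota|\le2|\nabla Q\iota||n|+4|Q\iota|/T$.
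\end{proof}

The next lemma makes a test locally similar at white noise in the directions of the first $L$ lags. Put $\sigma=M^{-3/2}T^{-1/2}$.

\begin{lemma}[Calibration]\label{lem:cal}
Let $M\le T^{1/2}$, and let $L\ge1$ be an integer with $L=o(M)$. Suppose $W^0\iota=0$, $\tr W^0\to1$, and
\[
\|W^0\|_F^2=O(M/T),\qquad\|\nabla W^0\|_F^2=O(1/(MT)),\qquad\max_{h<L}|\tr(W^0D_h)|=O(M^{-2}).
\]
Then there is an even sequence $\kappa^c=O(L^2/M^2)$, supported on $0<|h|<2L$, with the following properties.
\begin{enumerate}
\item[(a)] The matrix $W^c=W[\kappa^c]$ has $\tr W^c\to0$, $\|W^c\|_F^2=o(M/T)$, $\|\nabla W^c\|_F^2=o(1/(MT))$, and $\|\nabla W^c\nabla'\|_F=o(\sigma)$.
\item[(b)] The test based on $W=W^0+W^c$ has $\cL(D_h)=0$ for $0\le h<L$.
\item[(c)] With $V=\nabla W\nabla'$ and $D,\bar D$ as in \eqref{eq:D},
\begin{gather*}
|\cL(D)|\le C\sqrt T\sum_{h\ge L}|p_h|,\qquad|x_1|\le C|\cL(D)|+\frac{C|p|_1}{MT},\qquad\zeta\le\frac{C|p|_1}{MT},\qquad\bar\delta\le\frac{4|p|_1}T,\\
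x_3=n'PVPn,\qquad\eta^2=\big\||P|^{1/2}V|P|^{1/2}\big\|_F^2+O\Big(\frac{|p|_1^2}{MT^2}\Big),\\
\tr(WDWD)=\tr(VPVP)+O\Big(\frac{|p|_1^2}{MT^2}\Big).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $C_1$ with $\max_{h<L}|\tr(W^0D_h)|\le C_1M^{-2}/2$. Consider the cube of vectors $v=(v_0,\dots,v_{L-1})$ with $\max_h|v_h|\le C_1M^{-2}$.

Given $v$, let $a$ be the even sequence with $a_0=0$, $-2\Delta^2a_h=v_{|h|}$ for $|h|<L$, and $\Delta^2a_h=0$ otherwise. Fix a smooth even function $r$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $|h|<2L$ put
\[
\kappa^c_h=\frac{a_h\,r(h/L)}{1-|h|/T},
\]
and put $\kappa^c_h=0$ otherwise. For $j=0,1,2$, the $j$th differences of $\kappa^c$ are $O(L^{2-j}M^{-2})$, and $\kappa^c_0=0$. Apply Lemma~\ref{lem:win} to $(M/L)^2\kappa^c$, with $L$ in place of $M$. Since $L\le T^{1/2}$,
\begin{gather*}
\tr W^c=O\Big(\frac{L^3}{M^2T}\Big),\qquad\|W^c\|_F^2=O\Big(\frac{L^5}{M^4T}\Big),\\
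\|\nabla W^c\|_F^2=O\Big(\frac{L^3}{M^4T}\Big),\qquad\|\nabla W^c\nabla'\|_F^2=O\Big(\frac L{M^4T}\Big).
\end{gather*}
So (a) holds uniformly on the cube. Moreover, $\tr(W^cD_h)=v_h+o(M^{-2})$ for $h<L$.

Apply Lemma~\ref{lem:exp}(a) to $W=W^0+W^c$ and $D_h$, with the bound in \eqref{eq:Dh} as $\bar D$. Then $\zeta=O(1/(MT))=o(M^{-2})$. Uniformly in $v$ and $h<L$,
\[
\cL(D_h)/g_1=\tr(W^0D_h)+v_h+o(M^{-2}).
\]
Hence, for large $T$, the map $v\mapsto(v_h-\cL(D_h)/g_1)_{h<L}$ sends the cube into itself. It is continuous by \eqref{eq:L}, because $c_W$ is continuous in $W$ and the boundary of the rejection region is a null set. Brouwer's theorem gives a fixed point, which is (b).

By \eqref{eq:L} and Cauchy--Schwarz, $|\cL(D_h)|\le\|D_h\|_F\le C\sqrt T$. With \eqref{eq:Dh} this gives the first bound in (c). The bound on $x_1$ follows from Lemma~\ref{lem:exp}(a) and the bound on $\zeta$. The other statements follow by expanding \eqref{eq:D}, using $W\iota=0$, $|n'Pn|\le2|p|_1/T$, $\|\nabla W\|_F^2=O(1/(MT))$, and $\|W\|_F^2/T=O(1/(MT))$.
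\end{proof}

\section{Proofs of the Upper Bounds and Corollary~\ref{cor:two}}

\begin{proof}[Proof of Theorem~\ref{thm:spline}]
Let $\kappa^0_h=\kappa_S(h/M)$ and $W^0=W[\kappa^0]$. The function $\kappa_S$ is twice continuously differentiable. Away from zero, its derivatives up to order three are $O(e^{-|x|})$. By Lemma~\ref{lem:win}, $W^0$ satisfies the hypotheses of Lemma~\ref{lem:cal} with $L=\lceil6\log T/\log(1/\rho)\rceil$. Let $W=W[\kappa^0+\kappa^c]$ be the calibrated matrix. Then $\tr W\to1$ and $\|W\|_F^2\sim3M/(2T)$, which gives $\nu(W)$. With $V_0=V_{\kappa^0}$,
\[
\|V_0\|_F^2\sim2\sigma^2,\qquad\|V-V_0\|_F=o(\sigma)+O(1/T).
\]
Since $M=O(T^{1/3})$, we have $1/T=O(\sigma)$. Lemma~\ref{lem:cal}(c) and \eqref{eq:easy} give, on $\mathscr P$,
\[
\cL(D)=O(T^{-5}),\quad|x_1|+\zeta=o(\sigma),\quad\eta=O(\sigma),\quad x_3=O(\sigma/T),\quad\bar\delta\zeta=o(\sigma^2).
\]
By Lemma~\ref{lem:exp}(b) and \eqref{eq:easy},
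\begin{equation}\label{eq:up}
e_I-\alpha=g_2\tr(VPVP)+o(\sigma^2)+O(\sigma/T).
\end{equation}
If $M\asymp T^{1/3}$, this is $O(T^{-2})$.

Suppose $M=o(T^{1/3})$, so that $1/T=o(\sigma)$. Let $U$ be either of the two shift matrices of order $T+1$. Because $\kappa_S''$ is Lipschitz with an exponentially decaying derivative,
\[
\|V_0(U-I)\|_F^2=O(M^{-5}T^{-1}+M^{-3}T^{-2})=o(\sigma^2).
\]
Also $\|V_0(U^h-I)\|_F\le h\|V_0(U-I)\|_F$ and $\sum_h|hp_h|\le C$. Hence $\|VP-(\sum_hp_h)V_0\|_F=o(\sigma)$, and
\[
\tr(VPVP)=\{w_2^2/2+o(1)\}\sigma^2 .
\]
Substituting in \eqref{eq:up} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a) and of Corollary~\ref{cor:two}]
Apply Theorem~\ref{thm:spline} with $M=(1-\epsilon)2T/(3\nu)$. Then $\nu(W)\ge\nu$ for large $T$, and letting $\epsilon\downarrow0$ gives the upper bound.

For the corollary, note that Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:spline} remain valid if the white noise level $\alpha$ is replaced by any $\alpha_T\to\alpha$. Their proofs use the level only through $R(0)$ and $c_W\to\chi$.

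A test with vanishing worst-case error has white noise level $\alpha_T\to\alpha$. Its rejection rate over $\mathscr P$ takes the value $\alpha_T$, and also a value of at least $\alpha_T+(1-o(1))\cS_T(\nu)$. One of the two is at least $(1/2-o(1))\cS_T(\nu)$ away from $\alpha$. For the reverse inequality, calibrate the estimator above at $\alpha_T=\alpha-\cS_T(\nu)/2$ and use $0\le w_2^2\le\bar w^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a) and of the upper bound in Theorem~\ref{thm:main}(b)]
Let $\epsilon\in(0,1)$ be a constant chosen in Step 3. Until that choice, $C$ does not depend on $\epsilon$. Suppose $\nu\ge T^{1/2}$ and $1\le m\le\epsilon^2\mu$. Put
\[
M=T/\nu\in[T^{1/3},T^{1/2}],\qquad\lambda=\frac\epsilon{mT},\qquad\text{so that}\qquad\sigma=\frac1{\mu T}\le\epsilon\lambda .
\]

\emph{Step 1: the estimator.} Let $k=\lceil2\nu\rceil$. For $1\le j\le k$, let $s_j$ be the vector with entries $\{2/(T+1)\}^{1/2}\sin\{2\pi jt/(T+1)\}$. These vectors are orthonormal and orthogonal to $\iota$. They are eigenvectors of $\nabla'\nabla$ with eigenvalues $O(M^{-2})$. So $W^\circ=k^{-1}\sum_js_js_j'$ has trace one, and
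\begin{gather*}
\|W^\circ\|_F^2=1/k,\qquad\|\nabla W^\circ\|_F^2\le C/(MT),\\
\|\nabla W^\circ\nabla'\|_F\le C\sigma,\qquad\tr(\nabla W^\circ\nabla')\le CM^{-2}.
\end{gather*}

Next consider the vectors $q=(q_0,\dots,q_T)'$ supported on $\{0,\dots,8m\}$ with $\sum q_t=\sum tq_t=0$. Let $q^{(i)}$ be an orthonormal basis of this space and $\Pi$ its projector. The partial sums $z^{(i)}_t=\sum_{s<t}q^{(i)}_s$ vanish for $t>8m$. They satisfy $\nabla z^{(i)}=q^{(i)}$, $\iota'z^{(i)}=0$, and $|z^{(i)}|\le8m$. Put $W^\partial=\lambda\sum_iz^{(i)}z^{(i)\prime}$. Then
\[
\nabla W^\partial\nabla'=\lambda\Pi,\qquad\|W^\partial\|_F\le\tr W^\partial\le\frac{Cm^2}T\le\frac C{\sqrt T},\qquad\|\nabla W^\partial\|_F^2\le\frac{Cm}{T^2}\le\frac C{MT}.
\]
The matrix $W^0=W^\circ+W^\partial$ is psd, so \eqref{eq:Dh} gives
\[
|\tr(W^0D_h)|\le C(M^{-2}+\lambda m+1/T)\le CM^{-2}.
\]
Thus Lemma~\ref{lem:cal} applies with $L=m+\lceil6\log T/\log(1/\rho)\rceil=o(M)$. The calibrated matrix $W$ has $\nu(W)\sim2\nu$, and
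\begin{equation}\label{eq:V}
\|V-\lambda\Pi\|_F\le C\sigma\le C\epsilon\lambda .
\end{equation}

\emph{Step 2: the gain.} Let $\Gamma$ belong to $\mathscr P$ or $\mathscr M_m$. Put
\[
p^\flat=(p_0,\dots,p_{m-1},0,\dots,0)',\qquad\tau_m=\sum_{h\ge m}|p_h|,\qquad F=|p^\flat|^2+\tau_m^2 .
\]
Then $|p|_2^2\le2F$ and $|p|_1^2\le8mF$.

The projector onto affine functions on $\{0,\dots,8m\}$ has diagonal entries at most $4/(8m+1)$. Its leading $m\times m$ block therefore has trace, and hence norm, at most $1/2$. So $|\Pi p^\flat|^2\ge|p^\flat|^2/2$. On $\{0,\dots,8m\}$ the vector $\sqrt T\,Pn=(p_t-p_{T-t})_t$ differs from $p^\flat$ by a vector of norm at most $2\tau_m$. Hence
\[
T|\Pi Pn|^2\ge|p^\flat|^2/4-4\tau_m^2 .
\]
Since $|Pn|^2\le8F/T$, \eqref{eq:V} gives
\begin{equation}\label{eq:gain}
x_3\ge\frac\lambda T\Big(\frac{|p^\flat|^2}4-4\tau_m^2-C\epsilon F\Big),\qquad|x_3|\le\frac{C\lambda F}T .
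\end{equation}

\emph{Step 3: the cost.} Each column of $P$ has norm at most $|p|_2$, so
\[
\big\||P|^{1/2}\Pi|P|^{1/2}\big\|_F=\big\|\Pi|P|\Pi\big\|_F\le\|P\Pi\|_F\le3\sqrt m\,|p|_2 .
\]
Combine this with \eqref{eq:V}, Lemma~\ref{lem:cal}(c), and $T^{-10}\le1/(MT^2)\le\sigma^2$. We obtain
\begin{align*}
x_1^2+\eta^2+\zeta^2+\bar\delta\zeta+T^{-10}\|D\|^2
&\le C\{\cL(D)^2+\sigma^2|p|_1^2+\lambda^2m|p|_2^2\}\\
&\le C\cL(D)^2+C\epsilon\lambda F/T .
\end{align*}
Here $\cL(D)=0$ on $\mathscr M_m$, and $\cL(D)=O(T^{-5}\rho^m)$ on $\mathscr P$. Also $\lambda F/T\le|p|_1^2/T^2\to0$ and $\bar\delta\to0$. So Lemma~\ref{lem:exp}(b) applies. With \eqref{eq:easy} and \eqref{eq:gain} it gives
\[
e_I-\alpha\le C|\cL(D)|+\frac\lambda T\Big\{-\gamma(\chi-1)\Big(\frac{|p^\flat|^2}4-4\tau_m^2\Big)+(C\epsilon+o(1))F\Big\}.
\]
Since $\chi>1$, we can fix $\epsilon$ so that $C\epsilon<\gamma(\chi-1)/8$. Then, for all large $T$ and uniformly in $\Gamma$,
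\begin{equation}\label{eq:final}
e_I-\alpha\le C|\cL(D)|+C\tau_m^2/T^2 .
\end{equation}

\emph{Step 4: conclusion.} For Theorem~\ref{thm:exact}(a), take $\nu=(\epsilon^2T/m)^{2/3}$. This exceeds $T^{1/2}$ for large $T$ because $m=o(T^{1/4})$. The right side of \eqref{eq:final} is zero on $\mathscr M_m$.

For Theorem~\ref{thm:main}(b) with $\mu\ge\epsilon^{-2}$, take $m=\lfloor\epsilon^2\mu\rfloor$. On $\mathscr P$ we have $\tau_m\le C\rho^m$, so the right side of \eqref{eq:final} is at most $CT^{-2}\rho^m\le CT^{-2}e^{-c\mu}$. If $\mu<\epsilon^{-2}$, then $\nu\asymp T^{2/3}$. Theorem~\ref{thm:spline} with $M=T/(2\nu)$ then gives the required bound $O(T^{-2})$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lug}}

\begin{proof}
The kernel has $\int\kappa=3/2$, $\int\kappa^2=4/3$, and $\int(\kappa')^2=4$. Put $\varrho=1/(MT)+M/T^2$. By Lemma~\ref{lem:win} and \eqref{eq:D},
\[
\zeta=O(\varrho),\qquad\bar\delta=O(1/T),\qquad\eta^2=O(M^{-2}T^{-1}+T^{-2})=o(\varrho),
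\]
and hence $|x_3|\le\bar\delta\eta=o(\varrho)$. We show below that $x_1\to0$. Lemma~\ref{lem:exp} then gives
\begin{equation}\label{eq:lug}
e_I-\alpha=-\gamma x_1+\gamma(\chi+1)x_2+o(|x_1|+\varrho).
\end{equation}
To find $x_1$ and $x_2$, write $D=\sum_{h=1}^{T-1}\Gamma(h)C_h/\operatorname{Var}Z$, where $\operatorname{Var}Z\sim\Omega$ on the original scale.

The entries of $\sqrt T\,C_h\iota$ are $2h/T-1\{t\le h\}-1\{t>T-h\}$. The row sums of $TQ$ are $O(M)$, and their average is asymptotic to $3M/2$. Within a fixed distance of either end they are asymptotic to $3M/4$. So $\iota'QC_h\iota$ is $O(hM/T^2)$ for all $h$, and is asymptotic to $3hM/(2T^2)$ for fixed $h$. Lemma~\ref{lem:win}(d) and dominated convergence give
\[
x_1=-(1+o(1))\beta_M-\frac{3w_1M}{2T^2}+o(\varrho).
\]

Let $\nabla_h$ be the lag-$h$ difference matrix with zero padding. Then $C_h=(2h/T)I-\nabla_h'\nabla_h$, and
\[
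\tr(W^2C_h)=(2h/T)\|W\|_F^2-\|\nabla_hW\|_F^2 .
\]
This is $O(h^2\varrho)$, because $\|\nabla_hX\|_F\le h\|\nabla X\|_F$ for every $X$. For fixed $h$, Lemma~\ref{lem:win}(b) lets us replace $\nabla_hW$ by $\nabla_hQ$ at a cost $o(\varrho)$. The $2h$ rows of $\nabla_hQ$ that involve padding each have squared norm asymptotic to $2M/(3T^2)$. The other rows together contribute $(4+o(1))h^2/(MT)$. Since $\|W\|_F^2\sim4M/(3T)$,
\[
\tr(W^2C_h)=\frac{4hM}{3T^2}-\frac{4h^2}{MT}+o(\varrho),\qquad\text{and so}\qquad x_2=\frac{2w_1M}{3T^2}-\frac{2w_2}{MT}+o(\varrho).
\]
Substituting in \eqref{eq:lug} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dou(2024)]{Dou} Dou, L. (2024). Optimal HAR inference. \emph{Quantitative Economics} 15, 1107--1149.

\bibitem[Fox et al.(1991)]{FGS} Fox, B. L., Goldsman, D., and Swain, J. J. (1991). Spaced batch means. \emph{Operations Research Letters} 10, 255--263.

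\bibitem[Hardy(1936)]{Har} Hardy, G. H. (1936). A note on two inequalities. \emph{Journal of the London Mathematical Society} 11, 167--170.

\bibitem[Jansson(2004)]{Jan} Jansson, M. (2004). The error in rejection probability of simple autocorrelation robust tests. \emph{Econometrica} 72, 937--946.

\bibitem[Jirak and Wu(2026)]{JW} Jirak, M. and Wu, W. B. (2026). Uniform and nonuniform Berry--Esseen bounds for Studentized sums and U-statistics under weak dependence. arXiv:2612.09246.

\bibitem[Kiefer and Vogelsang(2005)]{KV} Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \emph{Econometric Theory} 21, 1130--1164.

\bibitem[Kurtz-Garcia and Flegal(2026)]{KF} Kurtz-Garcia, R. P. and Flegal, J. M. (2026). Inference optimal long run variance estimation with lugsail kernels. arXiv:2606.17369.

\bibitem[Lazarus et al.(2021)]{LLS} Lazarus, E., Lewis, D. J., and Stock, J. H. (2021). The size-power tradeoff in HAR inference. \emph{Econometrica} 89, 2497--2516.

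\bibitem[Lazarus et al.(2018)]{LLSW} Lazarus, E., Lewis, D. J., Stock, J. H., and Watson, M. W. (2018). HAR inference: Recommendations for practice. \emph{Journal of Business \& Economic Statistics} 36, 541--559.

\bibitem[M\"uller and Watson(2022)]{MW} M\"uller, U. K. and Watson, M. W. (2022). Spatial correlation robust inference. \emph{Econometrica} 90, 2901--2935.

\bibitem[Politis and Romano(1995)]{PR} Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{Journal of Time Series Analysis} 16, 67--103.

\bibitem[P\"otscher and Preinerstorfer(2018)]{PP} P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics} 207, 406--431.

\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.

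\bibitem[Silverman(1984)]{Sil} Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. \emph{Annals of Statistics} 12, 898--916.

\bibitem[Sun(2014)]{Sun} Sun, Y. (2014). Let's fix it: Fixed-$b$ asymptotics versus small-$b$ asymptotics in heteroskedasticity and autocorrelation robust inference. \emph{Journal of Econometrics} 178, 659--677.

\bibitem[Sun et al.(2008)]{SPJ} Sun, Y., Phillips, P. C. B., and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. \emph{Econometrica} 76, 175--194.

\bibitem[Sun and Yang(2020)]{SY} Sun, Y. and Yang, J. (2020). Testing-optimal kernel choice in HAR inference. \emph{Journal of Econometrics} 219, 123--136.

\bibitem[Taikov(1968)]{Tai} Taikov, L. V. (1968). Kolmogorov-type inequalities and the best formulas for numerical differentiation. \emph{Mathematical Notes} 4, 631--634.

\bibitem[Vats and Flegal(2022)]{VF} Vats, D. and Flegal, J. M. (2022). Lugsail lag windows for estimating time-average covariance matrices. \emph{Biometrika} 109, 735--750.

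\bibitem[Velasco and Robinson(2001)]{VR} Velasco, C. and Robinson, P. M. (2001). Edgeworth expansions for spectral density estimates and Studentized sample mean. \emph{Econometric Theory} 17, 497--539.

\bibitem[Zhang and Shao(2013)]{ZS} Zhang, X. and Shao, X. (2013). Fixed-smoothing asymptotics for time series. \emph{Annals of Statistics} 41, 1329--1349.

\end{thebibliography}

\end{document}
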